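# Restoring the Largest Values: When Can It Be Done?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sample from which an unknown number of the largest observations, at most $M$, has been removed. Existing methods repair one estimator at a time. We ask whether the sample itself can be restored, that is, transformed into data that no test can distinguish from a complete sample. We answer this question for the standard nonparametric neighborhoods of generalized Pareto tails. Let $\gamma_1$ be the smallest extreme value index in the model, let $-\beta$ be the second-order parameter, and put $k_n=n^{2\beta/(1+2\beta)}$. If $\gamma_1>-1/2$, restoration is possible if and only if $M=o(k_n)$, and the smallest error in total variation is
$$(M/k_n)^{\min\{1,\ 1/2+\beta,\ 1+2\gamma_1\}+o(1)}.$$
If $\gamma_1=-1/2$, it is possible if and only if $M=n^{o(1)}$. If $\gamma_1<-1/2$, one missing value already makes it impossible. For $\gamma_1>-1/2$ we also give a data-driven estimator of the number of missing extremes that is asymptotically as accurate as if the distribution were known.

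## 1 Introduction

Heavy tails are usually modeled by regular variation: the survival function satisfies $\bar F(tx)/\bar F(t)\to x^{-1/\gamma}$ as $t\to\infty$, where $\gamma>0$ is the extreme value index. The values $\gamma=0$ and $\gamma<0$ correspond to light and short tails. Inference about the tail rests on the order statistics $X_{(1)}\ge X_{(2)}\ge\cdots$, as in the Hill estimator [10]
$$H_n(k)=\frac1k\sum_{i=1}^k\log X_{(i)}-\log X_{(k+1)}.$$

Zou, Davis and Samorodnitsky [20] noticed that the Hill plot of the Google+ in-degrees looks like that of a Pareto sample with its top removed. They asked what can be done when an unknown number $m$ of the largest observations is missing. In the regime $m=\delta k_n$, with $k_n$ an intermediate sequence, they proved a functional limit theorem for the Hill plot and used it to estimate $\delta$ and $\gamma$.

An analyst also wants quantiles, confidence intervals, threshold selection and goodness-of-fit tests. We therefore take the question of [20] in its widest sense and ask when *everything* that can be done with the complete sample can still be done. Following Le Cam [14], we look for a randomized transformation of the incomplete sample whose output is close in total variation to a complete sample. The transformation may use neither $F$ nor $m$.

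We determine exactly when such a transformation exists, and for indices above $-1/2$ we find the exponent of its smallest error. For heavy tails the condition is $\delta\to0$, where $k_n$ is the optimal number of order statistics for complete data. The smallest error is of lower order than the error with which the law of the missing values can be estimated. We also treat the main objective of [20], the estimation of $m$, and obtain asymptotically optimal tests and confidence intervals for both bounded and growing $m$.

Earlier work concerns particular parameters. Xu, Davis and Samorodnitsky [19] and Beirlant, Bladt, Maribe and Verster [5] derive limit theory for estimators of $\gamma$ and $m$ under Pareto-type tails. Truncated tails are fitted by Aban et al. [1] and Beirlant et al. [6, 7], with [7] covering $\gamma>-1/2$. We know of no earlier comparison of the incomplete and complete experiments in a nonparametric tail model.

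The boundary $-1/2$ is classical in parametric endpoint estimation [18]. Janssen and Reiss [12], Marohn [16] and Janssen and Marohn [11] identify the order statistics that carry the information in such models, and our impossibility result below $-1/2$ is to be expected from their work. The idea that sampling can be easier than learning, and the device of mixing synthetic points with real ones, come from the sample amplification of Axelrod et al. [2, 3]. Our difficulty is that the new points are needed in a region where there are no real points to mix them with.

Section 2 states the restoration theorem. Section 3 deals with estimation of the number of missing extremes, and Section 4 gives examples. The Appendix contains the proofs.

## 2 Restoration of the Sample

A *generalized Pareto (GP) tail* of index $\gamma$ is a function
$$\Lambda(x)=\big(1+\gamma(x-\mu)/\sigma\big)^{-1/\gamma},\qquad \mu\in\mathbb R,\ \sigma>0,$$
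on the interval where the base is positive, read as $e^{-(x-\mu)/\sigma}$ if $\gamma=0$. It maps this interval onto $(0,\infty)$. We write $\lambda=-\Lambda'$ and put $\Lambda=\lambda=0$ beyond a finite right endpoint. Positive multiples and positive powers of GP tails are GP tails.

Fix $\gamma_1<\gamma_2$, $\beta>0$, $D>0$ and $p_*\in(0,1)$. Let $\mathcal F$ be the class of distributions $F$ for which there is a GP tail $\Lambda_F$, with index in $[\gamma_1,\gamma_2]$, such that $F$ has a density $f$ on $\{\Lambda_F<p_*\}$ and
$$|f-\lambda_F|\le D\Lambda_F^\beta\,\lambda_F\quad\text{on }\{\Lambda_F<p_*\}.\tag{1}$$
These are the GP neighborhoods of Falk, Hüsler and Reiss [8], and $-\beta$ plays the role of the second-order parameter $\rho$. The location, the scale and the body of $F$ are unrestricted, and $f$ need not be smooth. Put
$$k_n=n^{2\beta/(1+2\beta)}.$$
With complete data, $k_n^{-1/2}$ is the optimal rate for estimating the tail index [9].

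We first let the sample size be Poisson with mean $n$, so that the sample is a Poisson process with intensity $nF$. Fixed sizes are treated in Corollary 2.2. Let $P_F$ be the law of the sample and $P_{F,m}$ the law of what remains after its $m$ largest points are deleted. With $\|P-Q\|=\sup_E|P(E)-Q(E)|$, define the *restoration error*
$$\Delta_n(M)=\inf_K\ \sup_{F\in\mathcal F}\ \max_{0\le m\le M}\|KP_{F,m}-P_F\|.$$
The infimum is over Markov kernels, which may depend on $n$, $M$ and $\mathcal F$. This is the Le Cam deficiency of the incomplete sample relative to the complete one.

**Theorem 2.1.** Let $M=M_n\ge1$ and $\delta=M/k_n$.

**(a)** Suppose that $\gamma_1>-1/2$, and put
$$\kappa=\min\{1,\ \tfrac12+\beta,\ 1+2\gamma_1\}.$$
There is $c>0$, and for every $\varepsilon>0$ there is $C_\varepsilon$, such that for all large $n$ and all $1\le M\le k_n$,
$$c\,\delta^{\kappa}\le\Delta_n(M)\le C_\varepsilon\,\delta^{\kappa-\varepsilon}.$$
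In particular, $\Delta_n(M_n)\to0$ if and only if $M_n=o(k_n)$.

**(b)** If $\gamma_1=-1/2$, then $\Delta_n(M_n)\to0$ if and only if $\log M_n=o(\log n)$.

**(c)** If $\gamma_1<-1/2$, then $\liminf_n\Delta_n(1)>0$.

**(d)** In all cases, $\Delta_n(M_n)\to1$ if $M_n/k_n\to\infty$.

**Remark.** The lower bounds hold even if $m=M$ is known. The upper bounds hold even if an adversary inspects the sample and deletes any subset of its $M$ largest points. The restored sample has approximately the law of a complete one; the deleted values themselves are not recovered.

**Remark.** Each term in $\kappa$ has a meaning. The missing points hold a share of about $\delta$ of the information on the index. For $\gamma<0$ they hold a share $\delta^{1+2\gamma}$ of the information on the endpoint. They can also conceal a departure from the GP form of size $\delta^{1/2+\beta}$ in total variation.

For heavy tails $\kappa>1/2$. By contrast, the first pair of distributions in Section A.4 shows that the conditional law of the missing values cannot be estimated with error below order $\delta^{1/2}$.

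The kernel that attains $\kappa$ works as follows. It proposes points in the missing region and accepts each one using a coin made from its own small batch of observed points. The success probability of the coin corrects the error in a fitted GP tail to first order. The batches are then discarded, so that the new points are independent of the retained data. The discarded points are replaced in the same way from a region further down, and so on. At each stage the replacements form a smaller fraction of the surrounding data. The ingredients are Poisson thinning [15] and a simple form of Bernoulli factory [13].

The same thresholds apply in the sampling model of [20].

**Corollary 2.2.** Suppose that the data are the $n$ smallest values of an iid sample of size $n+m$, where $0\le m\le M_n$ is unknown and $M_n\ge1$. The following are equivalent:

- There are integers $n'\sim n$ and kernels whose output is within $o(1)$ of $F^{\otimes n'}$ in total variation, uniformly in $F\in\mathcal F$ and $m$.
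- $\Delta_n(M_n)\to0$.

## 3 Parameter Estimation

We return to Poisson sampling, with $\gamma_1>-1/2$ and nonrandom $m$. The observed values are $Y_j=X_{(m+j)}$. The procedure of this section does not use $M$, $\beta$ or $D$.

Consider first an oracle who knows $nF$. The variables $n\bar F(X_{(j)})$ are the arrival times of a unit Poisson process. Hence
$$\Gamma=n\bar F(Y_1)$$
has the Gamma$(m+1,1)$ law, up to the negligible event that $Y_1$ lies outside the range of (1). The later increments are independent of $\Gamma$, and their law does not involve $m$. So $\Gamma$ is sufficient for $m$, and it has a monotone likelihood ratio. Our aim is to recover $\Gamma$ from the data.

We use a variant of the Pickands estimator [17] that matches counts between levels, since these do not depend on how many points lie above. Given $k>0$ and levels $z_1>z_2>z_3>z_4$, call a GP tail $\Lambda$ *admissible* if its index is in $[\gamma_1,\gamma_2]$ and $|\Lambda(z_i)/k-i|\le1/4$ for each $i$. Given counts $N_1,N_2,N_3$, let $\hat\Lambda$ be an admissible minimizer of
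$$\max_{i\le3}\big|\Lambda(z_{i+1})-\Lambda(z_i)-N_i\big|.\tag{2}$$
Let $\hat\gamma$ be its index and $\hat\lambda=-\hat\Lambda'$. Here and below, a procedure returns an arbitrary value if one of its steps is undefined.

Fix integers $\omega=\omega_n\to\infty$, growing as slowly as we please, and put
$$\hat k=\omega\cdot\min\big\{j\ge\omega:\ Y_j-Y_{2j}\ge\tfrac65(Y_{2j}-Y_{3j})\big\}.$$
Compute $\hat\Lambda$ with $k=N_i=\hat k$ and $z_i=Y_{i\hat k}$, and set $\hat\Gamma=\hat\Lambda(Y_1)$.

**Theorem 3.1.** Let $\gamma_1>-1/2$ and $\omega_n(M_n+\omega_n)=O(k_n)$. The following hold uniformly in $F\in\mathcal F$ and $0\le m\le M_n$.

**(a)** $\hat\gamma-\gamma\to0$ and $(\hat\Gamma-\Gamma)/\sqrt{m+1}\to0$ in probability.

**(b)** Delete $Y_1$, and add a Poisson process with intensity $\hat\lambda$ on $(Y_1,\infty)$. The law of the result is within $o(1)$ of $P_F$ in total variation.

**Remark.** The Gamma$(m+1,1)$ distribution function $G_m$ has density at most $C/\sqrt{m+1}$. By (a), the set
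$$\{m:\ u/2\le G_m(\hat\Gamma)\le1-u/2\}$$
therefore has asymptotic coverage $1-u$. For the same reason, one-sided tests based on $\hat\Gamma$ have the asymptotic power of the oracle's uniformly most powerful tests. If $m\to\infty$, then $(\hat\Gamma-m)/\sqrt m\to N(0,1)$ in law. For $m=0$, the exponential limit agrees with the null distribution of the truncation tests in [1, 7].

## 4 Examples

Any statistic computed from a restored sample has the same asymptotic law as it has for complete data. This includes the entire Hill plot, bias-corrected estimators, extreme quantile estimators and data-driven choices of threshold. The table lists some distributions that satisfy (1), with the threshold for a small neighborhood of each.

| Distribution | $\gamma$ | $\beta$ | Restorable if and only if |
|---|---|---|---|
| Cauchy | $1$ | $2$ | $M=o(n^{4/5})$ |
| Student's $t_\nu$ | $1/\nu$ | $2/\nu$ | $M=o(n^{4/(4+\nu)})$ |
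| Logistic | $0$ | $1$ | $M=o(n^{2/3})$ |
| Beta$(2,q)$, $q>2$ | $-1/q$ | $1/q$ | $M=o(n^{2/(2+q)})$ |

Pareto and exponential distributions satisfy (1) for every $\beta$. Independent integer data with $P(X=j)=cj^{-\alpha-1}(1+O(1/j))$ are covered with $\beta=1/\alpha$: add uniform noise, restore, and round down. Theorem 3.1(a) also shows that, within $\mathcal F$, a light tail can be told apart from a heavy tail with missing extremes, a question raised in [20].

Dependent data and tails with $\rho=0$, such as the normal, are outside our model. The results are asymptotic, and we have not tried to optimize constants.

## Appendix

### A.1 Preliminaries

The constants $c,C>0$ depend only on $\mathcal F$ and on fixed auxiliary parameters. All $O_P$ and $o_P$ statements are uniform in $F$ and $m$. Write $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Poisson processes satisfy
$$\|\mathrm{Poi}(\nu)-\mathrm{Poi}(\nu')\|\le\min\Big\{H(\nu,\nu'),\ \int|d\nu-d\nu'|\Big\}.\tag{3}$$
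The first bound holds because their affinity is $e^{-H^2/2}$, and the second follows by coupling.

In this subsection $\gamma_1\ge-1/2$. Let $\Lambda,\hat\Lambda$ be GP tails with indices $\gamma,\hat\gamma\in[\gamma_1,\gamma_2]$. The functions $r=\Lambda/\lambda$ and $\hat r=\hat\Lambda/\hat\lambda$ are affine, with slopes $\gamma$ and $\hat\gamma$. For $z$ in both domains, put
$$\eta=\Big(\log\frac{\Lambda(z)}{\hat\Lambda(z)},\ \frac{r(z)}{\hat r(z)}-1,\ \gamma-\hat\gamma\Big).$$
We use $s=\hat\Lambda(x)$ as a coordinate, so that large observations have small $s$. Let $V$ be the span of $1$, $\log s$ and $s^{\hat\gamma}$, with $\log^2s$ in place of $s^{\hat\gamma}$ if $\hat\gamma=0$. This space is invariant under rescaling of $s$.

**Lemma A.1.** There is an injective linear map $\eta\mapsto v_\eta\in V$, depending continuously on $\hat\gamma$ and $\hat\Lambda(z)$, such that
$$|\Lambda/\hat\Lambda-1|+|v_\eta|\le CW,\qquad|\lambda/\hat\lambda-1-v_\eta|\le CW^2$$
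whenever $W\le c$, in each of the following cases:

1. $W=|\eta|$, and $s/\hat\Lambda(z)$ lies in a fixed compact subset of $(0,\infty)$.
2. $W=|\eta|(\hat\Lambda(z)/s)^g$, $s\le\hat\Lambda(z)$ and $\hat\gamma\ge-g_0$, where $0\le g_0<g$ are fixed.

*Proof.* Put $t=\log(\hat\Lambda(z)/s)$ and $\zeta=r/\hat r-1$. Since $dx/dt=\hat r$, we have $\zeta'=\eta_3-\hat\gamma\zeta$, so
$$\zeta(t)=\eta_2e^{-\hat\gamma t}+\eta_3\int_0^te^{-\hat\gamma y}\,dy.$$
As long as $|\zeta|\le1/2$ we have $r>0$, so $x$ is in the domain of $\Lambda$, and
$$\log\frac{\Lambda}{\hat\Lambda}=\eta_1+\int_0^t\frac{\zeta}{1+\zeta},\qquad\frac\lambda{\hat\lambda}=\frac{\Lambda/\hat\Lambda}{1+\zeta}.$$
Set $v_\eta=\eta_1+\int_0^t\zeta-\zeta(t)$. In both cases $|\zeta|$ and its integral between $0$ and $t$ are $O(W)$, while $\zeta^2$ and its integral are $O(W^2)$. Taylor's formula gives the bounds.

If $v_\eta=0$, then $\zeta'=\zeta$. Together with $\zeta''=-\hat\gamma\zeta'$ and $\hat\gamma\ne-1$, this forces $\zeta=0$ and then $\eta=0$. ∎

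**Lemma A.2.** If $\Lambda$ and $\hat\Lambda$ are admissible for the same $k$ and $z_1,\dots,z_4$, then with $z=z_1$,
$$|\eta|\le\frac Ck\max_{i\le3}\Big|\int_{z_{i+1}}^{z_i}(\lambda-\hat\lambda)\,dx\Big|.$$

*Proof.* After rescaling and an affine change of $x$, we may take $k=1$, $z_1=0$ and $z_4=-1$. The configurations $(\Lambda,\hat\Lambda,z_2,z_3)$ then form a compact set. If the claim fails, there is a convergent sequence of them along which the three integrals are $o(|\eta|)$.

In the limit the integrals vanish, so $\log(\lambda/\hat\lambda)$ has three zeros and its derivative has two. Since $(\log\lambda)'=-(1+\gamma)/r$, the affine functions $r/(1+\gamma)$ and $\hat r/(1+\hat\gamma)$ coincide. This gives in turn $\gamma=\hat\gamma$, $r=\hat r$, $\lambda=\hat\lambda$ and $\Lambda=\hat\Lambda$. Hence $\eta\to0$ along the sequence.

By Lemma A.1, a subsequence of $(\lambda/\hat\lambda-1)/|\eta|$ converges uniformly on $[z_4,z_1]$ to a nonzero $v\in V$. The integrals of $v\hat\lambda$ over the three intervals vanish, so $v$ has three zeros. But $d^2v/dt^2$ is a multiple of $e^{-\hat\gamma t}$, so a nonzero $v\in V$ has at most two. ∎

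### A.2 Proof of the upper bound in Theorem 2.1(a)

Write $k=k_n$ and $g_0=\max(0,-\gamma_1)$. Fix $g\in(g_0,1/2)$ and put
$$a=1-2g,\qquad\kappa'=\min\{a,\tfrac12+\beta\}.$$
Fix an integer $J\ge2$ and $0<\epsilon_0<a^2/(4J)$, and put
$$L=\lceil\delta^{-\epsilon_0}\rceil,\qquad A=(4L\delta)^{-1/J},\qquad T_j=LMA^j.$$
Thus $T_J=k/4$. We shall prove that
$$\Delta_n(M)\le CL^{J+3}A\,\delta^{\kappa'}.\tag{4}$$
The upper bound follows by taking $g$ close to $g_0$, then $J$ large, and then $\epsilon_0$ small.

We may assume that $\delta$ is below a small constant. Then $k\ge1/\delta$ is large, $A^a\ge L^3$, and $L^3\delta^{a^2}$ is small. Note also that $e^{-cL}=O(\delta)$.

**Step 1: a preliminary fit.** Mark each point independently with probability $p=L/k$. Let $z_i$ be the $(iL)$th largest marked point, and let $N_i$ be the number of unmarked points in $(z_{i+1},z_i]$. Compute $\hat\Lambda$ from (2).

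We analyze the whole procedure as if it were given the complete sample. Step 5 shows that the deletion almost never affects its output.

The unmarked points form a Poisson process with intensity $\nu=(1-p)nF$, independent of the marked ones. Put $\Lambda=(1-p)n\Lambda_F$. Since $(k/n)^\beta=k^{-1/2}$, condition (1) gives
$$|d\nu/dx-\lambda|\le Ck^{-1/2}(\Lambda/k)^\beta\lambda\quad\text{on }\{\Lambda\le5k\}.\tag{5}$$
The variables $pn\bar F(z_i)$ are the $(iL)$th arrival times of a unit Poisson process. Hence $\Lambda$ is admissible except with probability $Ce^{-cL}$. Given such levels, $N_i$ is Poisson with mean $\Lambda(z_{i+1})-\Lambda(z_i)+O(\sqrt k)$. Lemma A.2 and the Poisson tail bound give $|\eta|=O_P(k^{-1/2})$ and, except with probability $Ce^{-cL}$,
$$|\eta|\le C\sqrt{L/k}.\tag{6}$$

Condition on the marked points and on the unmarked points not exceeding $z_1$, and assume (6). All these points will be returned unchanged. The unmarked points above $z_1$ still form a Poisson process with intensity $\nu$, and this is the process we must reproduce.

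**Step 2: linearization.** Let $s_*=\delta^a$. For $s_*\le s\le k/2$, the second case of Lemma A.1 applies, with
$$W\le C\sqrt L\,k^{-a/2}s^{-g}\le C\sqrt L\,\delta^{a^2/2}.$$
By (5), on this range $\nu$ has density $1+h$ in the coordinate $s$, where
$$h=v+b,\qquad v\in V,\qquad|h|\le\tfrac14,\qquad\int_{s_*}^{k/2}h^2\le CL,$$
and
$$|b(s)|\le C\big(Lk^{-a}s^{-2g}+k^{-1/2}(s/k)^\beta\big).$$
With $B(s)=L(s/k)^{\kappa'}$, the last bound implies
$$|b(s)|\le CB(s)/\sqrt s\quad(s\ge1),\qquad\int_{s_*}^1|b|\le CB(1).\tag{7}$$
The region $\{\hat\Lambda\le s_*\}$, which includes everything beyond a fitted endpoint, has $\nu$-mass at most $2s_*$.

**Step 3: the coin.** Let $M\le T\le k/4$ and $s_*\le s\le T$, and suppose that $w=LT^{-a}s^{-2g}$ is at most $L^{-2}$. Call a Poisson process on $(T,2T]$ with density $w(1+h)$ a *batch*. We claim that from one batch, without knowing $h$, we can make a coin with success probability $(1+\tilde h(s))/2$, where
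$$|\tilde h(s)-v(s)|\le C\sqrt w\,B(T).\tag{8}$$

Consider the basis $\phi(u)=\big(1,\ t,\ \int_0^t(t-y)e^{-\hat\gamma y}dy\big)^\top$ of $V$, where $t=-\log u$. Its Gram matrix $G$ on $(1,2]$ is invertible and continuous in $\hat\gamma$, and $|\phi(u)|\le Cu^{-g}$ for $u\le1$. Hence $\psi(y)=\phi(s/T)^\top G^{-1}\phi(y/T)$ satisfies
$$\frac1T\int_T^{2T}\psi\,v_0=v_0(s)\quad(v_0\in V),\qquad|\psi|\le C(T/s)^g\ \text{ on }(T,2T].$$
Let $Z=(wT)^{-1}\sum\psi(y)$, summed over the batch, and let $Z^\circ$ be $Z$ clipped to $[1/2,3/2]$. Write $E_h$ for the true expectation and $E_0$ for the known expectation when $h=0$. Given the batch, let the coin succeed with probability
$$\tfrac12(1+Z^\circ-E_0Z^\circ)\in[0,1].$$
With $R=Z-Z^\circ$, this gives $\tilde h(s)=(E_hZ-1)-(E_hR-E_0R)$.

Since $wT=L(T/s)^{2g}$, (7) yields $|E_hZ-1-v(s)|\le C\sqrt w\,B(T)$. When $h=0$, the variable $Z$ is compound Poisson with mean $1$, and its variance and jumps are bounded by $C/L$. Bernstein's inequality gives $E_0R^2\le Ce^{-cL}$. The chi-square divergence of the true batch law from its law at $h=0$ is $\exp(w\int_T^{2T} h^2)-1\le CwL$. By the Cauchy–Schwarz inequality,
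$$|E_hR-E_0R|\le C\sqrt{wL}\,e^{-cL}\le C\sqrt w\,\delta\le C\sqrt w\,B(T).$$
This proves (8).

**Step 4: the kernel.** Define disjoint blocks $I_0=(s_*,T_0]$ and $I_j=(T_j,2T_j]$ for $1\le j\le J$. Put $w_j(s)=LT_j^{-a}s^{-2g}$, so that
$$\int_0^Tw_j=a^{-1}L(T/T_j)^a.\tag{9}$$
For $j\ge1$ and $s\ge1$ we have $w_j(s)\le LA^{-a}\le L^{-2}$. Also $w_J(s_*)\le4L\delta^{a^2}\le L^{-2}$. So for $s\in I_0$ we may define $j(s)$ as the least $j\ge1$ with $w_j(s)\le L^{-2}$, and $j(s)=1$ when $s\ge1$. For $s\in I_j$ with $1\le j<J$, put $j(s)=j+1$.

Give independent uniform labels in $(0,1)$ to the unmarked points of $I_1,\dots,I_J$. To *test* a candidate point at $s$, remove from $I_{j(s)}$ the points whose labels lie in the next unused interval of length $w_{j(s)}(s)$. These points form a batch. Accept the candidate if the coin of Step 3 succeeds. The kernel now proceeds in stages.

- **Stage 0.** Discard all unmarked points with $\hat\Lambda\le T_0$. Generate candidates in $I_0$ as a Poisson process of rate $2$, test them, and insert those accepted.
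- **Stage $j$, for $1\le j<J$.** Let $\pi_j$ be the total length of the labels used in $I_j$. Generate candidates in $I_j$ at rate $2\pi_j$, test them, and insert those accepted.
- **Stage $J$.** Define $\pi_J$ likewise, and insert a Poisson process of rate $\pi_J$ in $I_J$. We put $\tilde h=0$ on $I_J$.

All other points are returned unchanged.

**Step 5: the error.** For the analysis, extend the labeled process in each block to a Poisson process on $I_j\times(0,\infty)$, so that labels never run out. Use $\pi_j\wedge1$ in the rates. This changes nothing unless some $\pi_j$ exceeds $1$.

Each $\pi_j$ is a sum over candidates in $I_0$ and, if $j\ge2$, over candidates in $I_{j-1}$. By (9), $E\pi_1\le CLA^{-a}$ and $E\pi_j\le CLA^{-aj}+CLA^{-a}E\pi_{j-1}$. Therefore
$$E\pi_j\le CL^jA^{-aj}.\tag{10}$$
Each of the two sums is, conditionally on its rate, compound Poisson with jumps at most $L^{-2}$ and mean at most $CL^{-2}$. Its moment generating function at $L^2$ is thus bounded, and $P(\pi_j>1)\le Ce^{-L^2/2}$.

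The candidates determine the label intervals, and distinct candidates use disjoint intervals. Given the candidates, the coins are therefore independent of each other and of the retained points. By the marking theorem, the output in $I_0$ is Poisson with density $1+\tilde h$.

No stage after $j-1$ removes points from $I_j$. Given everything used in stages $0,\dots,j-1$, the output in $I_j$ is therefore Poisson with density
$$(1-\bar\pi_j)(1+h)+\bar\pi_j(1+\tilde h)=1+h+\bar\pi_j(\tilde h-h),\qquad\bar\pi_j=\pi_j\wedge1.$$
The target consists of independent Poisson processes with density $1+h$. Coupling the blocks one after another bounds the total error by the sum of the expected conditional errors, which we estimate with (3).

*The blocks $I_j$, $j\ge1$.* For $j<J$, (7)–(9) give $\|\tilde h-h\|_{L^2(I_j)}\le CB(T_{j+1})$. The same bound holds for $j=J$, since $\|h\|_{L^2(I_J)}\le C\sqrt L$. By (10) and $\kappa'\le a$, the error is at most
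$$CB(T_{j+1})\,E\pi_j\le CL^{j+2}A^{(j+1)\kappa'-aj}\delta^{\kappa'}\le CL^{J+2}A\,\delta^{\kappa'}.$$

*The range $(1,T_0]$.* Here (7)–(9) give $\|\tilde h-h\|_{L^2}\le CB(T_1)\le CL^2A\delta^{\kappa'}$.

*The range $(s_*,1]$.* Here we use the $L^1$ bound in (3). The term $b$ and the set $\{j(s)=1\}$ contribute at most $CB(T_1)$. For $j\ge2$ we have $w_{j-1}>L^{-2}$ on $\{j(s)=j\}$, so by (9) this set has length at most $CL^3T_{j-1}^{-a}$. On it, $|\tilde h-v|\le CB(T_j)/L$. Its contribution is at most
$$CL^3T_{j-1}^{-a}(T_j/k)^{\kappa'}\le CL^3A\,\delta^{\kappa'}.$$

*The region $\{\hat\Lambda\le s_*\}$.* We leave it empty, at a cost of at most $2\delta^a$.

Finally, we restore the deletion. The probability that one of the $M$ largest points is marked is at most $Mp=L\delta$. The number of unmarked points in $I_0$ is Poisson with mean at least $LM/2$, so it is at least $M$ except with probability $Ce^{-cL}$. Outside these events, the $M$ largest points are unmarked and satisfy $\hat\Lambda\le T_0$. The procedure discards them without using them, so deleting any of them beforehand does not change its output. Adding the bounds proves (4). ∎

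### A.3 Proof of sufficiency in Theorem 2.1(b)

Let $\log M=o(\log n)$. Carry out Step 1 with $g_0=1/3$ and $g=2/5$, choosing $J$ and $\epsilon_0$ so that the right side of (4) tends to zero. If $\hat\gamma\ge-1/3$, continue with Steps 2–5, which require only $\hat\gamma\ge-g_0$.

Otherwise put $q=-1/\hat\gamma\in[2,3)$ and write $\hat\Lambda=y_+^q$, where $y$ is a decreasing affine function of $x$. Outside an event of vanishing probability, $\Lambda=c'(y-\theta)_+^{q'}$ for some $c'$, $\theta$ and $q'$. Since $|\eta|=O_P(k^{-1/2})$ and $y(z_1)\le C\sqrt k$, the three coordinates of $\eta$ give
$$q'-q=O_P(k^{-1/2}),\qquad\theta=O_P(1),\qquad\log c'=O_P(k^{-1/2}\log k).$$
Let $y_0=M\log k$, $y_1=k^{1/6}$ and $\nu_\theta(dy)=q(y-\theta)_+^{q-1}dy$. On $\{y\le y_1\}$, these estimates and (5) give $H^2(\nu,\nu_\theta)=O_P(y_1^3k^{-1}\log^2k)=o_P(1)$. By (3), we may suppose that the unmarked points there have intensity $\nu_\theta$.

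Let $U$ be the sum of $1/y$ over the unmarked points in $(y_0,y_1]$, and put
$$\mathcal I=\int_{y_0}^{y_1}y^{q-3}dy\ge y_0^{q-2}\log(y_1/y_0)\to\infty.$$
Then $\operatorname{Var}U=O_P(\mathcal I)$ and
$$EU=\int_{y_0}^{y_1}qy^{q-2}dy-q(q-1)\theta\,\mathcal I+O_P\Big(\int_{y_0}^{y_1}y^{q-4}dy\Big),$$
the moments being conditional on Step 1. The last integral is at most $\sqrt{\mathcal I}$ by the Cauchy–Schwarz inequality. Equating $U$ to the first two terms thus gives an estimator $\hat\theta$ with $\tau:=|\hat\theta-\theta|=O_P(\mathcal I^{-1/2})$.

Replace the unmarked points in $\{y\le y_0\}$ by a Poisson process with intensity $\nu_{\hat\theta}$. On this region,
$$H^2(\nu_\theta,\nu_{\hat\theta})\le C\tau^q+C\tau^2\int_\tau^{2y_0}u^{q-3}du=o_P(1)+O_P\Big(\frac{\log(2y_0)}{\log(y_1/y_0)}\Big)=o_P(1).$$
With probability tending to one the region has mass at least $y_0^2/2\gg M$, and the $M$ largest points lie in it and are unmarked. As in Step 5, the deletion then has no effect. ∎

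### A.4 Proof of the lower bounds in Theorem 2.1

We take $m=M$. Since $\Delta_n$ is nondecreasing, in (a)–(c) we may assume $M\le k/2$. Throughout, $n\bar F_0=\min(\Lambda_0,n)$ for a GP tail $\Lambda_0$.

**A two-point inequality.** Given a second distribution $F_1$, consider the risk $E_0\chi^2+E_1(1-\chi)^2$ of a statistic $\chi\in[0,1]$. Let $\mathcal R_{\rm obs}$ and $\mathcal R_{\rm full}$ be its minima for incomplete and complete data. Applying the best complete-data statistic to a restored sample shows that $2\Delta_n(M)\ge\mathcal R_{\rm obs}-\mathcal R_{\rm full}$.

Let $o_i$ be the density of the observed data under $F_i$, and let $u_i$ be the conditional density of the missing data. The optimal statistics are $o_1/(o_0+o_1)$ and $o_1u_1/(o_0u_0+o_1u_1)$. Completing the square gives
$$\mathcal R_{\rm obs}-\mathcal R_{\rm full}=\iint\frac{o_0^2o_1^2}{(o_0+o_1)^2}\,\frac{(u_1-u_0)^2}{o_0u_0+o_1u_1}\ge\int\frac{o_0^2o_1^2}{(o_0+o_1)^3}\,H^2(u_0,u_1).$$

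Under $F_0$, the event $\Lambda_0(Y_1)\in[M/2,2M]$ has probability bounded below by an absolute constant. If $nH^2(F_0,F_1)$ is small enough, then by (3) so does its intersection with $\{1/2\le o_1/o_0\le2\}$. Given $Y_1=x$, the missing values are $M$ independent draws from $F_i^x=F_i(\cdot\mid X>x)$. Consequently,
$$2\Delta_n(M)\ge\mathcal R_{\rm obs}-\mathcal R_{\rm full}\ge c\inf_{M/2\le\Lambda_0(x)\le2M}\min\{1,\ MH^2(F_0^x,F_1^x)\}.\tag{11}$$

In the next two constructions, $n\bar F_1$ equals a second GP tail $\Lambda_1$ on $\{\Lambda_0\le k\}$ and equals $n\bar F_0$ elsewhere. We take $\Lambda_{F_1}=\Lambda_1/n$, and $c_0$ denotes a small constant.

**Changing the index.** Let the index of $\Lambda_0$ lie in $(\gamma_1,\gamma_2)$, and let $\Lambda_1=k(\Lambda_0/k)^{1+\tau}$ with $\tau=c_0k^{-1/2}$. Where $\Lambda_0\ge k$,
$$|\lambda_0/\lambda_1-1|\le\tau\big(1+\log(\Lambda_0/k)\big)\le D(\Lambda_1/n)^\beta.$$
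So $F_1\in\mathcal F$ for large $n$. If $\Lambda_0(x)\le k$, then $\log(\Lambda_0(x)/\Lambda_0(X))$ is exponential with rate $1$ under $F_0^x$ and rate $1+\tau$ under $F_1^x$. Hence $H^2(F_0^x,F_1^x)\asymp\tau^2$ and $nH^2(F_0,F_1)\le Cc_0^2$. Now (11) gives $\Delta_n(M)\ge c\delta$.

**Changing the endpoint.** Suppose that $\gamma_1<0$, and put $q=-1/\gamma_1$. Take
$$\Lambda_0=k(1-x)_+^q,\qquad\Lambda_1=k\big(1-x/(1+\tau)\big)_+^q,\qquad0<\tau\le c_0k^{-1/2}.$$
For $x<0$, both $\lambda_0/\lambda_1$ and $\Lambda_0/\Lambda_1$ are $1+O(\tau)$, so $F_1\in\mathcal F$.

Let $\varphi(\tau)=H^2(F_0^0,F_1^0)$. The points within $2\tau$ of $1$ contribute order $\tau^q$ to $\varphi$. At the other points, the log density ratio is $(q-1)\log(1+\tau/y)-q\log(1+\tau)$, where $y=1-x$. Integrating its square against $y^{q-1}dy$ gives, for small $\tau$,
$$\varphi(\tau)\asymp\begin{cases}\tau^2,&q>2,\\ \tau^2\log(1/\tau),&q=2,\\ \tau^q,&q<2.\end{cases}$$
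In these three cases take $\tau$ to be $c_0k^{-1/2}$, $c_0(k\log k)^{-1/2}$ and $c_0k^{-1/q}$, respectively. Then $nH^2(F_0,F_1)=k\varphi(\tau)$ is small.

By rescaling, $H^2(F_0^x,F_1^x)=\varphi(\tau/(1-x))$, and in (11) we have $1-x\asymp\delta^{1/q}$. Therefore
$$\Delta_n(M)\ge\begin{cases}c\,\delta^{1+2\gamma_1},&q>2,\\ c\log(M\log k)/\log k,&q=2,\\ c,&q<2.\end{cases}$$
This proves necessity in (b), and part (c).

**A concealed perturbation.** Let $\ell=c_1M$, with $c_1$ small, and let $\tau=c_0(\ell/n)^\beta$. Obtain $F_1$ by multiplying the density of $F_0$ by $1+\tau$ on $\{\ell<\Lambda_0\le2\ell\}$ and by $1-\tau$ on $\{2\ell<\Lambda_0\le3\ell\}$. Then $F_1\in\mathcal F$ and $\tau\sqrt\ell\le1$.

The derivative in $u$ of $P(\mathrm{Poi}(u)>\lfloor\ell\rfloor)$ is $P(\mathrm{Poi}(u)=\lfloor\ell\rfloor)$. For $u\in[\ell,\ell+\sqrt\ell]$ this is at least an absolute constant times $(1+\ell)^{-1/2}$. Counting the points in the first set therefore gives
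$$\|P_{F_0}-P_{F_1}\|\ge c_2\tau\ell/\sqrt M,$$
with $c_2$ absolute.

The number $N$ of points in $\{\Lambda_0\le3\ell\}$ is Poisson with mean $3\ell$ under both laws, and all of them are deleted unless $N>M$. Coupling these points one by one gives
$$\|P_{F_0,M}-P_{F_1,M}\|\le\tau E[N;N>M]=3\tau\ell\,P(N\ge M)\le3\tau\ell(3ec_1)^M.$$
For small $c_1$, this is at most half of the preceding lower bound for every $M\ge1$. Kernels do not increase total variation, so
$$2\Delta_n(M)\ge\|P_{F_0}-P_{F_1}\|-\|P_{F_0,M}-P_{F_1,M}\|\ge c\,\delta^{1/2+\beta}.$$
The three constructions together give the lower bound in (a).

For (d), we may assume by monotonicity that $M=o(n)$. Now $\tau\sqrt\ell\to\infty$. Fix an integer $d$ and use the perturbations $i\tau/d$ for $1\le i\le d$. The complete-data laws concentrate on $d$ disjoint events, while the incomplete-data laws differ by at most $P(N>M)\to0$. Any kernel gives one of these events probability at most $1/d+o(1)$. Hence $\liminf\Delta_n(M)\ge1-1/d$ for every $d$. ∎

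### A.5 Proof of Corollary 2.2

Suppose that $\Delta_n(M_n)\to0$, so that $M_n=o(k)$, and put $N=n+m$. Choose integers $d_n$ with $k+\sqrt n\ll d_n\ll n$, and let $n'=n-d_n$. Apply the kernel constructed above, and then select $n'$ of the resulting points at random. Sections A.2 and A.3 apply unchanged to the intensity $NF$. So if the original size were Poisson with mean $N$, the output would be within $o(1)$ of $F^{\otimes n'}$.

Choose $z$ with $N\bar F(z)=5k$. By the Poisson approximation to the binomial, the exceedances of $z$ in the Poisson and fixed-size models can be coupled to agree with probability $1-O(k/n)$. With probability tending to one, the kernel uses and changes only these exceedances.

In both models we therefore select from the same $S=O_P(k)$ restored exceedances, together with $S'$ independent points from $F(\cdot\mid X\le z)$. Here $S'=n+O_P(k+\sqrt n)$, and its values in the two models differ by $O_P(\sqrt n)$. It remains to compare the numbers of exceedances left out, which are hypergeometric.

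When $d$ items are drawn from $N_0$ items, $S$ of which are special, the number of special items drawn is within $C(d+S)/N_0$ in total variation of the Poisson law with the same mean [4, Chapter 6]. Our two means are $S(1-n'/(S+S'))\sim Sd_n/n$, and they differ by $O_P(S/\sqrt n)$. The squared Hellinger distance between the two Poisson laws is therefore $O_P(k/d_n)=o_P(1)$. This proves sufficiency.

Conversely, suppose that $\Delta_n(M_n)\not\to0$, and take $m=\min(M_n,\lfloor k/2\rfloor)$. By Theorem 2.1, one of the first two pairs in Section A.4 keeps the right side of (11) away from zero along a subsequence. The derivation of the risk gap in (11) also applies to a sample of fixed size $N$, because the missing values are still conditionally iid and the exceedances can be coupled as above.

For any $n'\sim n$ we have $|N-n'|H^2(F_0,F_1)\to0$. So the minimal risks for complete samples of sizes $N$ and $n'$ differ by $o(1)$. The gap persists, and the required kernels cannot exist. ∎

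### A.6 Proof of Theorem 3.1

Write $X_{(j)}=F^\leftarrow(1-\Gamma_j/n)$ for $\Gamma_j<n$, where the $\Gamma_j$ are the arrival times of a unit Poisson process and $\Gamma_0=0$. Then $\Gamma=\Gamma_{m+1}$ with probability tending to one.

**The order of $\hat k$.** By (1), in the range $s=n\bar F(x)=o(n)$, the density $nf(x)$ is a constant multiple of $(1+o(1))s^{1+\gamma}$. By the strong law, $\sup_{j\ge\omega}|(\Gamma_{m+j}-\Gamma_m)/j-1|=o_P(1)$. Hence, uniformly in $\omega\le j\le C(m+\omega)$,
$$\frac{Y_j-Y_{2j}}{Y_{2j}-Y_{3j}}=Q(\Gamma_m/j)+o_P(1),\qquad Q(x)=\frac{\int_1^2(x+u)^{-1-\gamma}du}{\int_2^3(x+u)^{-1-\gamma}du}.$$
Uniformly in $\gamma\in[\gamma_1,\gamma_2]$, we have $Q(x)\to1$ as $x\to\infty$ and $Q(x)\to Q(0)$ as $x\to0$. The value $Q(0)$ increases with $\gamma$, so
$$Q(0)\ge(\sqrt2-1)/(\sqrt3-\sqrt2)>1.3.$$
Also $\Gamma_m=m+o_P(m+\omega)$. Put $k'=\omega(m+\omega)$. It follows that $ck'\le\hat k\le Ck'$ with probability tending to one.

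**Part (a).** Let $\Lambda=n\Lambda_F$. Since $k'=O(k_n)$, we have $(k'/n)^\beta=O(k'^{-1/2})$. Kolmogorov's maximal inequality and (1) give
$$\Lambda(z_i)=m+i\hat k+O_P(\sqrt{k'}).$$
As $m/\hat k=o_P(1)$, the tail $\Lambda$ is admissible with probability tending to one. The unknown $m$ cancels in (2), so Lemma A.2 gives $|\eta|=O_P(k'^{-1/2})$. In particular, $\hat\gamma-\gamma=o_P(1)$.

Take $g$ and $a$ as in Section A.2, and now put $s_*=k'^{-a/2}$. By Lemma A.1 and (1), uniformly in $s_*\le s=\hat\Lambda(x)\le\hat k/2$,
$$\Big|\frac{n\bar F}{\hat\Lambda}-1\Big|+\Big|\frac{nf}{\hat\lambda}-1\Big|=O_P(k'^{-a/2}s^{-g})=o_P(1).\tag{12}$$
The ratio $\Gamma/(m+1)$ is bounded away from $0$ and $\infty$ in probability, so $Y_1$ lies in this range with probability tending to one. Therefore
$$\frac{|\hat\Gamma-\Gamma|}{\sqrt{m+1}}=O_P\Big(\big((m+1)/k'\big)^{a/2}\Big)=O_P(\omega^{-a/2}).$$

**Part (b).** Given $\Gamma_{m+1}$, the points $\Gamma_{m+2},\Gamma_{m+3},\dots$ form a unit Poisson process on $(\Gamma_{m+1},\infty)$. Adding an independent unit Poisson process on $(0,\Gamma_{m+1})$ gives a unit Poisson process on $(0,\infty)$. The procedure would thus be exact, up to a negligible event, if it used $nf$ in place of $\hat\lambda$.

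By (3) and (12), the conditional cost of using $\hat\lambda$ is at most
$$3s_*+O_P\bigg(\Big(k'^{-a}\int_0^{\hat\Gamma}s^{-2g}ds\Big)^{1/2}\bigg)=O_P(\omega^{-a/2}).$$
Total variation is bounded by $1$, so the expected cost tends to zero. ∎
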